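# Beating SGD at Every Noise Level: The Optimal Runtime of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the time needed to compete with high-dimensional, norm-bounded linear predictors under the logistic loss, given random access to features. To reach excess risk $\delta$, it is necessary and sufficient to read a $\delta$ fraction of the smallest training set that permits learning, plus a dimension-free number of entries, which we also determine. Learning can therefore be faster than reading the data at every noise level. For the hinge loss, we show that no comparable gain is possible.

## 1 Introduction

Stochastic gradient descent (SGD) learns a linear predictor in one pass over a training set of minimal size. A faster method must leave most of that set unread. Hazan, Koren and Srebro [10] showed that this is possible for SVMs if single features of training vectors can be accessed. Their algorithm, SIMBA, reduces the runtime of SGD by a factor equal to the target *error level*, so the gain disappears when the noise is constant. Hazan and Koren [9] then proved, for ridge regression, that any learner with a norm-bounded output must observe as many features as SGD does. These results suggest that sublinear-time learning requires low noise.

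We show that it does not, and we identify the optimal runtime. Suppose that some predictor of norm $B$ in $\mathbb R^d$ has logistic risk at most $\nu$, and that we seek excess risk $\delta$. The sample complexity is $n\asymp B^2\nu/\delta^2$, and SGD takes time $nd$. We prove that in high dimension the optimal runtime is

$$\tilde\Theta\Big(n\cdot\big(\delta d+B^2+B^2\nu^2/\delta\big)\Big). \tag{1}$$

The gain over SGD is thus set by the *accuracy* $\delta$, whatever the noise. For constant $B$ and $\nu$, the runtime falls from $d/\delta^2$ to $\tilde O(d/\delta+1/\delta^3)$. This last bound holds for all smooth Lipschitz convex losses, and for least squares. Nothing is assumed about the covariance or sparsity of the data, and the model may be misspecified.

Our learner is *improper*: it outputs a clipped combination of a few truncated features. This is how it avoids the lower bound of [9]. Improper learning is known to have statistical benefits for logistic regression [7], while here the benefit is in time. Our lower bounds allow arbitrary outputs and unlimited computation. One of them shows that for the hinge loss, even an improper learner cannot improve the dependence of SIMBA on $d$, beyond logarithmic factors.

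The result also bears on learning with a global budget of observed features [3]. There, Kukliansky and Shamir [12] improve on SGD when the second moments of the features decay quickly, but not in the worst case. The sublinear primal-dual method of [4] has been adapted to empirical logistic regression [13]. Later solvers for margin problems [2, 11] have a better dependence on the accuracy, but read the entire input. To our knowledge, ours is the first distribution-free guarantee for these learning problems that is sublinear in the size of the minimal training set at constant noise.

## 2 The Learning Problem

Examples $(\mathbf x,y)$ are drawn i.i.d. from an unknown distribution $\mathcal D$, with $\mathbf x\in\mathbb R^d$ and $\|\mathbf x\|\le1$. The risk of $f:\mathbb R^d\to\mathbb R$ is $L(f)=\mathbb E\,\mathrm{loss}(f(\mathbf x),y)$. For $B\ge1$, let

$$L^*=\min_{\|\mathbf w\|\le B}L(\langle\mathbf w,\cdot\rangle).$$

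The goal is to output $f$ with $L(f)\le L^*+\delta$. As in [10], the learner may read any label, or any single feature $\mathbf x_i(j)$, at unit cost. Elementary operations on reals and uniform random draws also have unit cost.

Unless stated otherwise, $y\in\{\pm1\}$ and the loss is $\ell(yf(\mathbf x))$, where $\ell(t)=\log(1+e^{-t})$. With $q(t)=-\ell'(t)=1/(1+e^t)$, we have

$$0\le\ell''(t)\le q(t)\le\ell(t)\le e^{-t},\qquad q(t+h)\le e^{|h|}q(t). \tag{2}$$

The learner is given a noise bound $\nu\ge L^*$, with $\delta\le\nu\le1$. The choice $\nu=1$ is always valid. We set

$$\rho=\nu/\delta,\qquad n=B^2\rho/\delta.$$

SGD attains expected excess risk $\delta$ from $O(n)$ examples [17].

We write $\mathrm{clip}(t,c)$ for the projection of $t$ onto $[-c,c]$, and take $0/0=0$. For a failure probability $\beta$, let $\lambda=\lceil C\log(2dB/(\delta\beta))\rceil$, where $C$ is a large absolute constant. The notation $\tilde O$ hides powers of $\lambda$.

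## 3 Overview: Two Sampling Methods and Our Approach

**Sampling features**

Draw $m$ coordinates with probabilities proportional to $\mathbb E\,\mathbf x(j)^2$. As in Frieze, Kannan and Vempala [8], one can do so by drawing a row and then sampling an entry by its square. The chosen coordinates support an unbiased estimate of $\langle\mathbf w,\mathbf x\rangle$ with mean squared error $B^2/m$. For a smooth loss, unbiasedness cancels the first-order error, so $m\approx B^2/\delta$ coordinates suffice in expectation. This is Maurey's argument, used for sparse prediction in [16]. Related bounds are known for random features [14, 15].

Such a guarantee is weak, because an improper learner's excess risk can be negative. Consider a feature equal to $10\delta y/B$, among noise features of total norm close to one. It reduces the risk by about $5\delta$, yet it is sampled with probability only $O(\delta)$. The method then almost always fails, and its expectation is rescued by rare large gains.

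**Sampling examples**

When $\nu$ is small, most examples have a small gradient. Boosting by filtering [1] and local case-control sampling [6] keep each example with probability proportional to its current residual. This requires evaluating the current predictor on every example. For a predictor of norm $B$, the $\ell_2$-sampling of Clarkson, Hazan and Woodruff [4] gives a constant-accuracy estimate from $\tilde O(B^2)$ features. It does not directly apply to sampled and rescaled features, whose norm can be very large.

**Our approach**

We handle both difficulties by splitting each example into two parts. After reading $m$ examples, we call an entry *heavy* if its square exceeds the sum of the squares seen so far in its column, and *light* otherwise.

Heavy entries are rare. Their first-order sampling error is therefore negligible, and their total contribution can be clipped to $[-1,1]$, so a rough evaluation can ignore them. The rescaled light entries have small norm, so $\ell_2$-sampling applies to them. Their first-order error is not negligible, but it is controlled by the largest correlation between a single light feature and the residual. *One greedily chosen feature cancels this error.* Repeating the construction for polylogarithmically many rounds gives (1).

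## 4 Algorithm and Analysis

The basic step selects features. Its input is a distribution $P$ over pairs $(\mathbf x,r)$, where $\|\mathbf x\|\le1$ and $r\in[-1,1]$ is a residual. Each line that reads examples uses fresh ones. If the probabilities of a draw sum to less than one, the remainder goes to a null index whose feature is zero.

---

**Algorithm 1** SKETCH

**Input:** $P$ and $\alpha\in(0,1]$. Set $m=\lceil\lambda B^2/\alpha\rceil$ and $N=\lceil\lambda B^2/\alpha^2\rceil$.

1. Read $m$ examples in full and let $s(j)=\sum_i\mathbf x_i(j)^2$. For any $\mathbf x$, define
$$\mathbf x^L(j)=\mathbf x(j)\mathbf 1[\mathbf x(j)^2\le s(j)],\qquad \mathbf x^H=\mathbf x-\mathbf x^L,\qquad \chi_j(\mathbf x)=\mathbf x^L(j)/\sqrt{s(j)}.$$
2. Draw $j_1,\dots,j_m$ independently, each equal to $j$ with probability $s(j)/m$.
3. Read $m$ examples in full. Let $\hat c_j=\frac1m\sum_i r_i\chi_j(\mathbf x_i)$ and $j_0=\arg\max_j|\hat c_j|$.
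4. Read $m$ examples in full. From the $i$th, draw $k_i=j$ with probability $\mathbf x_i^H(j)^2$.
5. Read coordinates $k_1,\dots,k_m$ of $N$ examples. For these coordinates let $S(j)=\sum_i\mathbf x_i^H(j)^2$, and define
$$\mathbf x^\circ(j)=\mathbf x^H(j)\mathbf 1[\mathbf x^H(j)^2\le S(j)],\qquad \omega_j(\mathbf x)=\sqrt{N/m}\;\mathbf x^\circ(j)/\sqrt{S(j)}.$$
6. **Return** the feature maps $\chi=(\chi_{j_0},\dots,\chi_{j_m})$ and $\omega=(\omega_{k_1},\dots,\omega_{k_m})$.

---

The next lemma is the core of the analysis. The sketch approximates a linear predictor only to within $O(\sqrt\alpha)$ in $L^2(P)$, yet its first-order error is $O(\alpha)$.

**Lemma 4.1 (Sketch Lemma).** *The output of Algorithm 1 has the following properties.*

*(a) Always $\|\chi(\mathbf x)\|^2+\|\omega(\mathbf x)\|^2\le3N$. Except with probability $8de^{-\lambda/2}$, also $\mathbb E_P[\|\chi\|^2+\|\omega\|^2]\le3\lambda$.*

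*(b) For each fixed $\mathbf x$ in the unit ball, $\|\chi(\mathbf x)\|^2\le\lambda+3$ except with probability $e^{-\lambda}$.*

*(c) Fix $\|\mathbf w\|\le B$. With probability at least $1/2$, there are $u,v$ with $\|(u,v)\|\le7B$ such that $\Delta=\langle u,\chi\rangle+\langle v,\omega\rangle-\langle\mathbf w,\mathbf x\rangle$ satisfies*
$$\mathbb E_P\big[r\Delta+\Delta^2+\langle v,\omega\rangle^2\big]\le215\alpha.$$

We then run SGD on the selected features.

**Definition 4.2 (FIT).** *Let $P$ be a distribution over triples $(\mathbf x,r,\Psi)$, where $\Psi:\mathbb R^2\to\mathbb R$ is convex and 1-Lipschitz in each argument, and $\Psi(0,0)$ is integrable. The procedure $\mathrm{FIT}(P,\alpha)$ runs Algorithm 1 independently $\lambda$ times, and concatenates the outputs into maps $\chi$ and $\omega$. It then takes $N$ steps of projected SGD on*
$$G(u,v)=\mathbb E_P\Psi(\langle u,\chi(\mathbf x)\rangle,\langle v,\omega(\mathbf x)\rangle),\qquad\|(u,v)\|\le7B,$$
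*starting at zero, with fresh examples and step size $7B/\sqrt{3\lambda^2N}$. It returns $a=\langle\bar u,\chi\rangle$ and $b=\langle\bar v,\omega\rangle$, where $(\bar u,\bar v)$ is the average iterate.*

FIT uses $O(\lambda N)$ examples and runs in time $\tilde O(m(d+N))$.

**Lemma 4.3.** *Suppose there are $\|\mathbf w\|\le B$ and an integrable random variable $Y$ such that, almost surely, for all $a,b\in\mathbb R$,*
$$\Psi(a,b)\le Y+r\Delta+\Delta^2+b^2,\qquad\text{where }\Delta=a+b-\langle\mathbf w,\mathbf x\rangle. \tag{3}$$
*Then, except with probability $11\lambda de^{-\lambda/2}$, the output of FIT satisfies*
$$\mathbb E_P\Psi(a(\mathbf x),b(\mathbf x))\le\mathbb E_PY+300\lambda^2\alpha.$$

We call the full learner NALA (*Noise-Adaptive Learning by Attribute sampling*). For $z\in\mathbb R$, let $\ell_z$ equal $\ell$ on $[z-1,\infty)$ and follow the tangent of $\ell$ at $z-1$ to the left of that point.

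---

**Algorithm 2** NALA

1. Set $\Lambda=1+\log(8/\delta)$, $\eta=1/(2\Lambda)$, $T=\lceil4\Lambda^2\rceil$, $\alpha=1/(7200\lambda^2\rho)$ and $f_0=0$.
2. **For** $t=1,\dots,T$:
   - For an example $(\mathbf x,y)$, define $z=yf_{t-1}(\mathbf x)$, $\;p=\max\{q(z),\nu\}$, $\;r=-yq(z)/(3p)$, and
   $$\Psi(a,b)=\frac1{3\eta p}\,\ell_z\Big((1-\eta)z+\eta\min\big\{ya+\min\{yb,1\},\,\Lambda\big\}\Big).$$
   - Let $P_t$ be $\mathcal D$ reweighted in proportion to $p$, and let $(a_t,b_t)=\mathrm{FIT}(P_t,\alpha)$.
   - Set $f_t=(1-\eta)f_{t-1}+\eta\,\mathrm{clip}\big(a_t+\mathrm{clip}(b_t,1),\Lambda\big)$.
3. **Return** $f_T$.

---

We sample from $P_t$ by rejection, with a cheap preliminary test. Draw $(\mathbf x,y)\sim\mathcal D$ and a uniform $U\in[0,1]$. For each $\tau<t$, estimate $a_\tau(\mathbf x)$ to within 1 by $\ell_2$-sampling, as detailed in Appendix A.1. Call the estimates $\tilde a_\tau$, and let

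$$\tilde f=\sum_{\tau<t}\eta(1-\eta)^{t-1-\tau}\,\mathrm{clip}(\tilde a_\tau,\Lambda). \tag{4}$$

If $U>e^2\max\{q(y\tilde f),\nu\}$, reject. Otherwise compute $f_{t-1}(\mathbf x)$ exactly, and accept if and only if $U\le p$.

**Theorem 4.4 (Main).** *If $L^*\le\nu$, then with probability at least $1-\beta$, Algorithm 2 returns $f$ with $L(f)\le L^*+\delta$, makes one pass over $\tilde O(n)$ examples, and runs in time*
$$\tilde O\big(B^2\rho\,d+B^4\rho/\delta+B^4\rho^3\big).$$
*The predictor $f$ can be evaluated in time $\tilde O(B^2\rho)$.*

*Proof (sketch).* The function $3\eta p\Psi$ bounds the loss after the update, and $\Psi$ satisfies (3). By Lemma 4.3, each round shrinks the excess risk by a factor $1-\Omega(\eta)$, up to an additive $O(\eta\delta)$. The three terms in the runtime pay for reading $\tilde O(m)$ examples in full, testing $\tilde O(N/\nu)$ examples, and processing the $\tilde O(N)$ that pass the test. Appendix A.1 gives the complete proof. □

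**Other smooth losses.** If we do not try to exploit low noise, reweighting and clipping are unnecessary.

**Theorem 4.5.** *Let $\mathrm{loss}(\cdot,y)$ be convex, with a derivative that is 1-Lipschitz and bounded by 1 in absolute value, and let $\mathrm{loss}(0,y)$ be integrable. For $\delta\le1$, one can find $f$ with $L(f)\le L^*+\delta$, with probability at least $1-\beta$, in time $\tilde O(B^2d/\delta+B^4/\delta^3)$.*

**Least squares.** The same bound holds for the loss $\frac12(t-y)^2$ with $|y|\le1$. Let $H(x)=x^2/2$ for $|x|\le2$, and $H(x)=2|x|-2$ otherwise. Then
$$\tfrac12(\mathrm{clip}(t,1)-y)^2\le H(t-y)\le\tfrac12(t-y)^2.$$
It suffices to apply Theorem 4.5 to $H(t-y)/2$ with accuracy $\delta/2$, and to clip the output.

## 5 Lower Bounds

The following bounds count only feature accesses. They hold for adaptive randomized learners that may output any function.

**Theorem 5.1.** *Let $\rho\ge800$, $B\ge4\log(4/\nu)$ and $d\ge B^2\rho$. Suppose a learner attains excess logistic risk $\delta$ with probability at least $2/3$ whenever $L^*\le\nu$. Then in the worst case it accesses $\Omega(n)$ examples, and its number of feature accesses is*
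$$\Omega\Big(B^2\rho\,d+\frac{B^4\rho}{\delta\log^2(4/\nu)}+B^4\rho^3\Big).$$

The condition on $B$ is mild, since $L^*\le\nu$ already forces $B\ge\log(1/(2\nu))$.

The hard distribution has about $B^2\rho$ weakly informative coordinates. Locating each costs about $d$ accesses, and learning its sign requires about $\rho$ nonzero observations. Each such observation costs about $B^2\rho$ accesses within an informative example, and about $B^2/\nu$ accesses to find such an example.

For the hinge loss $[1-yf(\mathbf x)]_+$, the dimension costs an extra factor $\rho$.

**Theorem 5.2.** *There is a constant $\rho_0$ such that the following holds for $\rho\ge\rho_0$, $B\ge2$ and $d\ge B^2\rho^2$. A learner that attains excess hinge risk $\delta$ with probability at least $2/3$ whenever $L^*\le\nu$ makes $\Omega(B^2\rho^2d/\log^3\rho)$ feature accesses in the worst case.*

## 6 Runtime Comparison

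Theorems 4.4 and 5.1 together give the result announced in (1).

**Corollary 6.1.** *In the range of Theorem 5.1, the optimal runtime and the optimal number of feature accesses for the logistic loss are both $\tilde\Theta\big(n(\delta d+B^2+B^2\nu^2/\delta)\big)$. One algorithm attains both, together with the optimal sample size $\tilde\Theta(n)$.*

The methods are easiest to compare after dividing their runtime by $n$ and dropping logarithms.

| Method | Loss | Time per example |
|---|---|---|
| SGD | logistic | $d$ |
| SIMBA [10, Corollary 5.1] | hinge | $\nu d+B^2\nu^2/\delta^2$ |
| NALA (optimal) | logistic | $\delta d+B^2+B^2\nu^2/\delta$ |

NALA is faster than SGD whenever $d\gg B^2\rho$ and $\delta\ll1$. It gains the full factor $\delta$ once $d\ge B^2/\delta+B^2\rho^2$.

The SIMBA entry refers to the goal used in [10], which is classification error at most the optimal hinge risk plus $\delta$. The same term $B^2\rho^2d=n\nu d$ appears in its guarantee for minimizing the hinge loss itself [10, equation (7)]. For excess hinge risk, Theorem 5.2 shows that this term cannot be improved. In particular, at constant noise and in high dimension, SGD is optimal up to logarithms for the hinge loss, while it is suboptimal by a factor $1/\delta$ for the logistic loss.

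## 7 Summary

Starting from the question raised in [10], we found the optimal runtime of high-dimensional logistic regression with random access to features. Three ideas may be useful elsewhere:

- Adding one greedily chosen feature to a random sketch, to cancel its first-order error.
- Splitting entries by comparing them with a small sample of their column, which needs no moment assumptions.
- Keeping the part of the predictor that is expensive to evaluate bounded, so that importance weights remain cheap to estimate.

We have not optimized constants or logarithms, and we make no empirical claims. The lower bounds use sparse vectors stored in a dense array, and do not apply if lists of nonzero entries are supplied. The range $d<B^2\rho$ remains open, as does the question of attaining (1) with an exactly linear predictor of unrestricted norm.

## A Deferred proofs

### A.1 Upper bounds

**Proof of Lemma 4.1.** Write $\|\cdot\|_P$ for the $L^2(P)$ norm, and regard $S(j)$ as defined for every $j$. Let $c_j=\mathbb E_P[r\chi_j]$ and $c=\max_j|c_j|$. Except with probability $8de^{-\lambda/2}\le1/8$, the following hold for all $j$:

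$$P(\mathbf x^H(j)\ne0)\le\lambda/m,\qquad\|\chi_j\|_P^2\le\lambda/m, \tag{5}$$

$$P(\mathbf x^\circ(j)\ne\mathbf x^H(j))\le\lambda/N,\qquad\|\omega_j\|_P^2\le\lambda/m, \tag{6}$$

$$|\hat c_j-c_j|\le2\lambda/m. \tag{7}$$

Indeed, (5) is Lemma C.2 applied to $\mathbf x(j)^2$, and (6) is the same lemma applied to $\mathbf x^H(j)^2$, given $s$. When (5) holds, (7) follows from Lemma C.1 applied to $\pm r_i\chi_j(\mathbf x_i)$.

Part (a) follows from (5), (6) and the bounds $\chi_j^2\le1$ and $\omega_j^2\le N/m$. For (b), condition on $s$. The variables $\chi_{j_i}(\mathbf x)^2$, $i\ge1$, are independent, lie in $[0,1]$, and have total mean $\|\mathbf x^L\|^2\le1$. Lemma C.1 bounds their sum by $\lambda+2$, and $j_0$ adds at most 1.

For (c), we construct $u$ and $v$, giving null indices coefficient zero. We repeatedly use that i.i.d. elements $\xi_i$ of a Hilbert space satisfy $\mathbb E\|\sum_{i\le m}(\xi_i-\mathbb E\xi_i)\|^2\le m\,\mathbb E\|\xi_1\|^2$.

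*Light features.* Condition on an $s$ satisfying (5). For $i\ge1$, set $u_i=\mathbf w(j_i)/\sqrt{s(j_i)}$. Each $u_i\chi_{j_i}$ has mean $\langle\mathbf w,\mathbf x^L\rangle/m$ over the draw of $j_i$. Hence $\Delta_1=\sum_{i\ge1}u_i\chi_{j_i}-\langle\mathbf w,\mathbf x^L\rangle$ satisfies

$$\mathbb E\|\Delta_1\|_P^2\le\sum_j\mathbf w(j)^2\|\chi_j\|_P^2\le\alpha,\qquad\mathbb E(\mathbb E_P\,r\Delta_1)^2\le\sum_j\mathbf w(j)^2c_j^2\le B^2c^2.$$

Also $\mathbb E\sum_{i\ge1}u_i^2\le B^2$. By Markov's inequality, except with probability $3/16$,

$$\sum_{i\ge1}u_i^2\le16B^2,\qquad\|\Delta_1\|_P\le4\sqrt\alpha,\qquad\mathbb E_P\,r\Delta_1\le4Bc.$$

*The greedy feature.* Set $u_0=-4B\,\mathrm{sign}(c_{j_0})$ and $\Delta_0=u_0\chi_{j_0}$. By (7), $|c_{j_0}|\ge c-4\lambda/m$. Using (5) and $B\ge1$, we get

$$\|\Delta_0\|_P\le4\sqrt\alpha,\qquad\mathbb E_P\,r\Delta_0\le-4Bc+16\alpha.$$

*Heavy features.* Let $\sigma(j)=\mathbb E_P\,\mathbf x^H(j)^2$. Given $s$, the $k_i$ are i.i.d. and independent of $S$, with $\Pr(k_i=j)=\sigma(j)$. Moreover $\mathbb ES(j)=N\sigma(j)$. Set

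$$v_i=\frac{\mathbf w(k_i)}{\sigma(k_i)}\sqrt{\frac{S(k_i)}{mN}},\qquad\text{so that}\qquad v_i\omega_{k_i}=\frac{\mathbf w(k_i)\,\mathbf x^\circ(k_i)}{m\,\sigma(k_i)}.$$

Then $\mathbb E\|v\|^2\le B^2$. Given $s$ and $S$, the function $\Delta_2=\langle v,\omega\rangle-\langle\mathbf w,\mathbf x^\circ\rangle$ has mean zero in $L^2(P)$, and $\mathbb E\|\Delta_2\|_P^2\le B^2/m\le\alpha$. By Cauchy–Schwarz and (5),

$$\mathbb E(\mathbb E_P\,r\Delta_2)^2\le\sum_j\frac{\mathbf w(j)^2(\mathbb E_P|\mathbf x^H(j)|)^2}{m\,\sigma(j)}\le\frac1m\sum_j\mathbf w(j)^2P(\mathbf x^H(j)\ne0)\le\alpha^2.$$

So, except with probability $3/16$,

$$\|v\|^2\le16B^2,\qquad\|\Delta_2\|_P\le4\sqrt\alpha,\qquad\mathbb E_P\,r\Delta_2\le4\alpha.$$

*Truncation.* Every $\mathbf x'$ in the unit ball satisfies $\langle\mathbf w,\mathbf x'\rangle^2\le\sum_j\mathbf w(j)^2\mathbf 1[\mathbf x'(j)\ne0]$. Thus (5) gives $\|\langle\mathbf w,\mathbf x^\circ\rangle\|_P\le\sqrt\alpha$. Likewise, (6) gives $\|\Delta_3\|_P\le\alpha$ for $\Delta_3=\langle\mathbf w,\mathbf x^\circ-\mathbf x^H\rangle$.

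All these bounds hold together with probability at least $1/2$. Since $\Delta=\Delta_0+\Delta_1+\Delta_2+\Delta_3$, the terms $\pm4Bc$ cancel, and

$$\mathbb E_P\,r\Delta\le21\alpha,\qquad\|\Delta\|_P\le13\sqrt\alpha,\qquad\|\langle v,\omega\rangle\|_P\le5\sqrt\alpha,\qquad\|(u,v)\|^2\le48B^2.$$

This proves (c), as $21+169+25=215$. □

**Proof of Lemma 4.3.** Except with probability $2^{-\lambda}$, one of the $\lambda$ sketches satisfies Lemma 4.1(c). Padding its coefficients with zeros and using (3) gives $\min G\le\mathbb E_PY+215\alpha$.

A stochastic subgradient has squared norm at most $\|\chi\|^2+\|\omega\|^2$. By Lemma 4.1(a), except with probability $8\lambda de^{-\lambda/2}$, Lemma B.1 applies with $V=3\lambda^2$ and $D=7B$. It bounds the optimization error by $49\sqrt3\,\lambda^2B/\sqrt N\le85\lambda^2\alpha$. A union bound completes the proof. □

**Proof of Theorem 4.4.** We first analyze the ideal algorithm, which decides every draw by the exact test $U\le p$. Its accepted examples in round $t$ are i.i.d. from $P_t$. Let $\mathbf w$ attain $L^*$.

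*The surrogate bounds the loss.* The function $\ell_z$ is convex, nonincreasing and at most $\ell$. By (2), both $\ell_z$ and $\ell_z'$ are Lipschitz with constant $q(z-1)\le3p$. The argument of $\ell_z$ in the definition of $\Psi$ is concave in $(a,b)$. Hence $\Psi$ is convex and 1-Lipschitz in each argument.

By induction $|f_t|\le\Lambda$, so $yf_t(\mathbf x)\ge z-2\eta\Lambda=z-1$. Since $\mathrm{clip}(x,c)\ge\min\{x,c\}$, we obtain

$$\ell(yf_t(\mathbf x))=\ell_z(yf_t(\mathbf x))\le3\eta p\,\Psi(a_t(\mathbf x),b_t(\mathbf x)). \tag{8}$$

*The surrogate satisfies (3).* Let $z^*=\min\{y\langle\mathbf w,\mathbf x\rangle,\Lambda-1\}$. Using $\min\{x,1\}\ge x-x^2/4$ twice,

$$\min\big\{ya+\min\{yb,1\},\Lambda\big\}\ge z^*+\min\{y\Delta,1\}-\frac{b^2}4\ge z^*+y\Delta-\frac{\Delta^2+b^2}4.$$

By convexity and smoothness of $\ell_z$, and since $\eta\le1/2$,

$$\begin{aligned}\ell_z\big((1-\eta)z+\eta z^*+\eta y\Delta\big)&\le\eta\ell(z^*)+(1-\eta)\,\ell_z\Big(z+\frac{\eta y\Delta}{1-\eta}\Big)\\&\le\eta\ell(z^*)+(1-\eta)\ell(z)-\eta q(z)y\Delta+\tfrac32\eta p\Delta^2.\end{aligned}$$

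The remaining shift of $\eta(\Delta^2+b^2)/4$ in the argument costs at most $3\eta p(\Delta^2+b^2)/4$. So (3) holds with

$$Y=\frac{\eta\ell(z^*)+(1-\eta)\ell(z)}{3\eta p}.$$

*Convergence.* Let $E_t=L(f_t)-L^*$ and $\epsilon=900\lambda^2\alpha=\delta/(8\nu)\le1/8$. By (2), the normalizing constant of $P_t$ satisfies

$$Z=\mathbb E_{\mathcal D}\,p\le L(f_{t-1})+\nu\le E_{t-1}+2\nu.$$

Also $\mathbb E_{\mathcal D}\,\ell(z^*)\le L^*+e^{1-\Lambda}=L^*+\delta/8$. If FIT succeeds, then (8) and Lemma 4.3 give

$$L(f_t)\le3\eta Z\big(\mathbb E_{P_t}Y+300\lambda^2\alpha\big)\le(1-\eta)L(f_{t-1})+\eta(L^*+\delta/8)+\eta\epsilon Z.$$

Therefore $E_t\le(1-\eta(1-\epsilon))E_{t-1}+3\eta\delta/8$, whatever the sign of $E_{t-1}$. Since $0\le E_0\le1$ and $\eta T\ge2\Lambda$, success in all rounds implies

$$E_T\le e^{-7\eta T/8}+3\delta/7\le\delta.$$

*The preliminary test.* To estimate $a_\tau(\mathbf x)=\langle\bar u,\chi(\mathbf x)\rangle$ when $\bar u\ne0$, draw $i$ with probability $\bar u_i^2/\|\bar u\|^2$. Return the $i$th entry of $\chi(\mathbf x)$ multiplied by $\|\bar u\|^2/\bar u_i$. This reads one feature and takes $\tilde O(1)$ time, using precomputed prefix sums. The estimate is unbiased, with second moment at most $49B^2\|\chi(\mathbf x)\|^2$.

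A new draw $\mathbf x$ is independent of all earlier sketches. By Lemma 4.1(b), the second moment is therefore at most $196B^2\lambda^2$, except with probability $\lambda e^{-\lambda}$. In that case, an average of $\lceil800B^2\lambda^2\rceil$ estimates is within 1 of $a_\tau(\mathbf x)$ with probability at least $3/4$. Let $\tilde a_\tau$ be the median of $8\lambda+1$ such averages. By Hoeffding's inequality, it is within 1 except with probability $e^{-\lambda}$.

When all the $\tilde a_\tau$ are accurate, (4) gives $|\tilde f-f_{t-1}(\mathbf x)|\le2$, because the omitted terms $\mathrm{clip}(b_\tau,1)$ lie in $[-1,1]$. By (2), the threshold of the preliminary test then lies in $[p,e^4p]$. The real and ideal algorithms thus make the same decision, and an exact evaluation occurs only if $U\le e^4p$.

*Runtime.* The ideal algorithm accepts a fixed number $A=T(\lambda(3m+N)+N)=\tilde O(B^2\rho^2)$ of examples. Each draw is accepted with conditional probability at least $\nu$. Each draw with $U\le e^4p$ is accepted with conditional probability at least $e^{-4}$. By Chernoff's bound, except with probability $2e^{-\lambda}$, there are at most $\lceil2A/\nu\rceil=\tilde O(n)$ draws, and $O(A)$ of them have $U\le e^4p$.

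Take a union bound over these two events, the $T$ calls to FIT, and the estimates for the first $\lceil2A/\nu\rceil$ draws. The total failure probability is $\mathrm{poly}(d,B,1/\delta,\lambda)\,e^{-\lambda/2}\le\beta$. On the remaining event the two algorithms coincide, and the time is

$$\tilde O\big(md+(A/\nu)B^2+Am\big)=\tilde O\big(B^2\rho d+B^4\rho/\delta+B^4\rho^3\big).$$

Finally, $f_T$ uses $O(T\lambda m)=\tilde O(B^2\rho)$ features. □

**Proof of Theorem 4.5.** Start from $f_0=0$. In round $t$, call FIT on $\mathcal D$ with $\alpha=\delta/(600\lambda^2)$ and

$$r=\mathrm{loss}'(f_{t-1}(\mathbf x),y),\qquad\Psi(a,b)=2\,\mathrm{loss}\big(\tfrac12(f_{t-1}(\mathbf x)+a+b),y\big).$$

Set $f_t=(f_{t-1}+a_t+b_t)/2$. By convexity,

$$\Psi(a,b)\le\mathrm{loss}(\langle\mathbf w,\mathbf x\rangle,y)+\mathrm{loss}(f_{t-1}(\mathbf x)+\Delta,y).$$

By smoothness, (3) then holds with $\mathbb EY=L^*+L(f_{t-1})$. Lemma 4.3 gives $E_t\le E_{t-1}/2+\delta/4$. Since $E_0\le B$, it suffices to run $\lceil\log_2(2B/\delta)\rceil$ rounds, each in time $\tilde O(m(d+N))$. □

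### A.2 Lower bounds

Throughout, the learner makes at most $Q$ feature accesses on every input.

**Lemma A.1.** *A target is uniform on a set of $M$ positions. A searcher probes a fixed list containing $c$ distinct positions, and stops on finding the target. It succeeds with probability at most $\min\{c,M\}/M$, and makes at least $\min\{c,M\}/2$ probes in expectation. In particular, $\Pr(\text{success})\le2\,\mathbb E[\text{probes}]/M$.*

*Proof.* The first claim is immediate. The $i$th distinct position is reached with probability at least $1-(i-1)/M$. Summing over $i\le\min\{c,M\}$ gives the second. □

**Proof of Theorem 5.1.** We use Assouad's method. Let

$$\theta=\sqrt{800/\rho}\le1,\qquad h=2\log(4/\nu),\qquad K=\lfloor B^2/(2\theta^2)\rfloor,\qquad K'=\lfloor B^2/(2h^2)\rfloor.$$

Then $K=\Theta(B^2\rho)$, $K'=\Theta(B^2/h^2)$, $K'\le K$ and $K+K'\le d/2$.

*The distribution.* There are $K$ *noisy* types and $K'$ *clean* types. A uniformly random injection $\pi$ assigns them to coordinates. Draw independent uniform signs $\zeta_t$ for the noisy types. Set $\mathbf w(\pi(t))=\theta\zeta_t$ for noisy $t$, set $\mathbf w(\pi(t))=h$ for clean $t$, and let $\mathbf w$ vanish elsewhere. Then $\|\mathbf w\|\le B$.

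An example has a uniformly chosen noisy type with probability $\nu/2$, and a uniformly chosen clean type otherwise. Given its type $t$, draw a sign $\xi$ with $\Pr(\xi=1)=1/(1+e^{-\mathbf w(\pi(t))})$. Draw an independent uniform label $y$, and let $\mathbf x=y\xi\,\mathbf e_{\pi(t)}$.

The conditional law of $y$ given $\mathbf x$ is the logistic model with parameter $\mathbf w$. So $L^*$ is the conditional entropy of $y$, and

$$L^*\le\tfrac\nu2\log2+(1+h)e^{-h}\le\tfrac\nu2+2e^{-h/2}=\nu.$$

*Learning requires many hits.* Let $\hat\zeta_t=\mathrm{sign}f(\mathbf e_{\pi(t)})\in\{\pm1\}$. The excess risk is an expected Kullback–Leibler divergence, and for noisy $t$ the point $\mathbf e_{\pi(t)}$ has mass $\nu/(4K)$. If $\hat\zeta_t\ne\zeta_t$, Pinsker's inequality bounds the divergence at that point from below by $\frac12\tanh^2(\theta/2)\ge\theta^2/10$. Each wrong sign thus costs at least $20\delta/K$, and a successful run has at most $K/20$ wrong signs. The expected number of wrong signs is at most $11K/30$, so

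$$\sum_{t\text{ noisy}}\mathbb E[\hat\zeta_t\zeta_t]\ge K/4. \tag{9}$$

Call an example *hit* if its nonzero entry is read. Let $H_t$ count the hit examples of type $t$, and let $H$ be the sum of $H_t$ over noisy $t$.

Fix a noisy $t$, and condition on all randomness except $\zeta_t$ and the signs $\xi$ of the type-$t$ examples. The learner then observes i.i.d. signs up to the stopping time $H_t$, and $\hat\zeta_t$ is a function of them. The event $H_t=0$ is determined by the conditioning, so $\mathbb E[\hat\zeta_t\zeta_t]\le\Pr(H_t\ge1)$.

Each observed sign has divergence $\theta\tanh(\theta/2)\le\theta^2/2$ between the cases $\zeta_t=\pm1$, in either direction. Apply the chain rule in the direction with the smaller expected $H_t$, followed by Pinsker's and Jensen's inequalities. This gives $\mathbb E[\hat\zeta_t\zeta_t]\le\frac\theta2\sqrt{\mathbb EH_t}$. With (9) and Cauchy–Schwarz,

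$$\sum_{t\text{ noisy}}\Pr(H_t\ge1)\ge\frac K4,\qquad\mathbb EH\ge\frac K{4\theta^2}. \tag{10}$$

*Examples.* Each newly accessed example is noisy with probability $\nu/2$, independently of the past. By (10), the expected number of accessed examples is at least $K/(2\nu\theta^2)=\Omega(n)$.

*The term involving $d$.* Fix $t$ and condition on everything except $\pi(t)$, which is then uniform on at least $d/2$ positions. Until the first hit of type $t$, the accesses to type-$t$ examples follow a fixed list. If $Q_t$ counts the accesses to these examples, Lemma A.1 gives $\Pr(H_t\ge1)\le4\,\mathbb EQ_t/d$. Summing and using (10) yields $Q\ge Kd/16$.

*The other two terms.* Fix an example $i$, and condition on everything except its type and its sign $\xi$. Until it is hit, the accesses to it follow a fixed list, say with $c$ distinct coordinates. Let $Q^{(i)}$ count the accesses to it, and let $\gamma_i$ be the probability that it is noisy and hit. Lemma A.1 gives

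$$\gamma_i\le\frac\nu2\cdot\frac{\min\{c,K\}}K,\qquad\mathbb EQ^{(i)}\ge\frac\nu2\cdot\frac{\min\{c,K\}}2+\frac12\cdot\frac{\min\{c,K'\}}2.$$

Hence $\gamma_i\le2\,\mathbb EQ^{(i)}/K$. Since $\min\{c,K\}/K\le\min\{c,K'\}/K'$, also $\gamma_i\le2\nu\,\mathbb EQ^{(i)}/K'$. Averaging over the conditioning, summing over $i$ and using (10),

$$Q\ge\frac{K^2}{8\theta^2}=\Omega(B^4\rho^3),\qquad Q\ge\frac{KK'}{8\nu\theta^2}=\Omega\Big(\frac{B^4\rho}{\delta h^2}\Big).\qquad\square$$

**Proof of Theorem 5.2.** Let

$$\theta=2/\rho,\qquad M=\lfloor B^2\rho^2/16\rfloor,\qquad h=\lceil\log_2\rho\rceil,\qquad s=(26h)^2.$$

For large $\rho_0$, we have $s\le M$ and $\theta\sqrt s\le2$. Draw a uniform injection $\pi:[M]\to\{2,\dots,d\}$ and uniform signs $\zeta\in\{\pm1\}^M$.

*The distribution.* Every example has $\mathbf x(1)=1/\sqrt2$. With probability $1-\nu$, it has no other nonzero entry and $y=1$. Otherwise, draw a uniform $s$-subset $I\subseteq[M]$, and independently let $y=1$ with probability $8/9$. For $t\in I$, set $\mathbf x(\pi(t))=\xi_t/\sqrt{2s}$. The signs $\xi_t$ are independent, with mean 0 if $y=1$ and mean $\zeta_t/(2h)$ if $y=-1$. Write $\mathbb E_+$ and $\mathbb E_-$ for expectations in these two cases.

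Take $\mathbf w=\sqrt2\,(\mathbf e_1-\theta\sum_t\zeta_t\mathbf e_{\pi(t)})$, so that $\|\mathbf w\|^2\le2+B^2/2\le B^2$. Its loss is zero on examples of the first kind. On the others, $\langle\mathbf w,\mathbf x\rangle=1-\theta X$, where $X=\sum_{t\in I}\zeta_t\xi_t/\sqrt s$. We have $\mathbb E_+[X]_+\le1/2$, $\mathbb E_-X=13$ and $\theta|X|\le2$. Therefore

$$L^*\le\nu\Big(\frac{4\theta}9+\frac{2-13\theta}9\Big)=\frac{2\nu}9-2\delta.$$

Given the output $f$, let $g=1-\mathrm{clip}(f,1)\in[0,2]$. Clipping cannot increase the hinge loss, so $L(f)\ge\frac\nu9(8\,\mathbb E_+g+2-\mathbb E_-g)$. Success therefore requires

$$\mathbb E_-g\ge8\,\mathbb E_+g+9/\rho. \tag{11}$$

*Few coordinates are found.* Let $J$ be the set of $t$ for which the learner reads a nonzero entry at $\pi(t)$. Apply Lemma A.1 to each $\pi(t)$ as before, counting accesses to examples whose set $I$ contains $t$. Each access is counted for at most $s$ values of $t$, so $\mathbb E|J|\le4sQ/d$.

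Suppose that $Q\le dhM/(600s^2)$. Then $|J|\le hM/(6s)$, except with probability $1/25$. For such $J$, a fresh set $I$ satisfies

$$\Pr(|I\cap J|\ge h)\le\binom sh\Big(\frac{|J|}M\Big)^h\le(e/6)^h\le1/\rho.$$

So (11) requires $W>8\,\mathbb E_+g$, where $W=\mathbb E_-\big[g\,\mathbf 1[|I\cap J|<h]\big]$.

*The other signs cannot be guessed.* Condition on $\pi$, the learner's coins, the sets and labels of the training examples, all the answers to its accesses, and $(\zeta_t)_{t\in J}$. This fixes $g$, $J$ and $\mathbb E_+g$. No answer involves a sign $\xi_t$ with $t\notin J$, so the remaining $\zeta_t$ are still independent and uniform.

After averaging over them, the likelihood ratio of the negative case to the positive case is $\prod_{t\in I\cap J}(1+\zeta_t\xi_t/(2h))$. This is at most 2 when $|I\cap J|<h$. Hence $W$ has conditional mean at most $2\,\mathbb E_+g$, and by Markov's inequality it exceeds $8\,\mathbb E_+g$ with probability at most $1/4$.

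The learner thus succeeds with probability at most $1/25+1/4<2/3$. It follows that $Q>dhM/(600s^2)=\Omega(B^2\rho^2d/\log^3\rho)$. □

## B An online learning tool

We use Zinkevich's regret bound [18]. Projected gradient descent on the ball of radius $D$, started at zero with step size $\gamma$, satisfies
$$\sum_t\langle g_t,\theta_t-\theta\rangle\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2$$
for every sequence $g_t$ and every $\theta$ in the ball. The following high-probability consequence is standard.

**Lemma B.1.** *Let $G$ be convex. Suppose that its stochastic subgradients are conditionally unbiased, with $\mathbb E_t\|g_t\|^2\le V$ and $\|g_t\|^2\le VN$. After $N$ steps with $\gamma=D/\sqrt{VN}$, except with probability $2e^{-\lambda}$, the average iterate satisfies*
$$G(\bar\theta)\le\min_{\|\theta\|\le D}G(\theta)+7\lambda D\sqrt{V/N}.$$

*Proof.* Let $\theta$ be a minimizer. Lemma C.1, applied to $\|g_t\|^2/(VN)$, gives $\sum_t\|g_t\|^2\le(\lambda+2)VN$. The regret is then at most $\frac12(\lambda+3)D\sqrt{VN}$.

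The variables $\langle\mathbb E_tg_t-g_t,\theta_t-\theta\rangle/(4D\sqrt{VN})$ lie in $[-1,1]$. They have conditional mean zero and conditional second moment at most $1/(4N)$. By Lemma C.1, their sum is at most $\lambda+1/4$. Adding the two bounds gives $\sum_t\langle\mathbb E_tg_t,\theta_t-\theta\rangle\le7\lambda D\sqrt{VN}$, and convexity completes the proof. □

## C Concentration lemmas

The first lemma is a simple form of Freedman's inequality [5]. Here $\mathbb E_t$ denotes expectation given the past.

**Lemma C.1.** *Let $Y_1,\dots,Y_M\in[-1,1]$ be an adapted sequence. Except with probability $e^{-\lambda}$,*
$$\sum_tY_t\le\sum_t\mathbb E_t[Y_t+Y_t^2]+\lambda.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_t(Y_t-\mathbb E_t[Y_t+Y_t^2])\big)$ is a supermartingale. Apply Markov's inequality. □

The second lemma lets a sample set the scale of a feature, with no assumption on its tails.

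**Lemma C.2.** *Let $X,X_1,\dots,X_M$ be i.i.d. and nonnegative, and let $S=\sum_iX_i$. Except with probability $e^{1-\lambda/2}$ over $S$,*
$$\Pr\nolimits_X(X>S)+\frac{\mathbb E_X\big[X\,\mathbf 1[X\le S]\big]}S\le\frac\lambda M.$$

*Proof.* The left side is $F(S)$, where $F(s)=\mathbb E\min\{X/s,1\}$ for $s>0$ and $F(0)=\Pr(X>0)$. The function $F$ is continuous and nonincreasing on $[0,\infty)$, and tends to zero. If $F(0)\le\lambda/M$, there is nothing to prove.

Otherwise choose $s>0$ with $F(s)=\lambda/M$. The claim can fail only if $S<s$. Since $e^{-x}\le1-\frac12\min\{x,1\}$ for $x\ge0$,

$$\Pr(S<s)\le e\,\mathbb Ee^{-S/s}\le e\,(1-F(s)/2)^M\le e^{1-\lambda/2}.\qquad\square$$
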